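# Private Linear Transformation: Exponentially Large Fields Can Be Too Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation with joint privacy, a user computes $L$ linear combinations of $D$ out of $K$ messages without revealing which $D$ are involved. For a uniformly random MDS coefficient matrix over $\mathbb F_q$, Esmati, Heidarzadeh, and Sprintson give the optimal download as $K-D+L$ messages. We show that this formula can fail over fields of exponential size. If $D/K\in(0,1)$ is fixed and $L/K$ is a sufficiently small constant, the field size beyond which it always holds is $2^{\Theta(K)}$. We also find a sharp transition. Let $L\to\infty$, $D/L\to\infty$, $K-D=\lfloor\tau L\rfloor$ with fixed $0<\tau\le10^{-6}$, and $q=\binom DL^{\alpha+o(1)}$. The optimal download over all protocols is then $K-D+L+1+o(1)$ for $1<\alpha<1+\tau$, and $K-D+L+o(1)$ for $\alpha>1+\tau$. The converse rests on a new upper bound on the number of low-rate MDS codes. This bound also shows that the shortest non-extendable linear MDS code over $\mathbb F_q$ has length $\Theta(\log q)$.

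## I. Introduction

This work studies the field size in *Private Linear Transformation with Joint Privacy (JPLT)*, a problem posed by Esmati, Heidarzadeh, and Sprintson [1]. A server holds $K$ messages. A user applies an $L\times D$ matrix to $D$ of them, and the server must learn nothing about which ones were chosen. The motivating application is dimensionality reduction by a random matrix, where $L$ is much smaller than $D$.

For Maximum Distance Separable (MDS) coefficient matrices, [1, Theorem 1] gives the capacity as $L/(K-D+L)$, with no condition on the field. The protocol extends the dual of the user's code from length $D$ to an MDS code of length $K$. The longer version [2] maximizes the capacity over the field size $q$. It observes that the extension exists for sufficiently large $q$, and that $q\ge K$ suffices for generalized Reed–Solomon (GRS) matrices. One may therefore hope that the formula holds for all $q\ge\mathrm{poly}(K)$, perhaps through a different or nonlinear protocol. We show that it does not.

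Two lines of earlier work are related. The first concerns MDS codes that cannot be extended, which are called *complete arcs* in finite geometry. Kim and Vu [3] constructed such codes of dimension three and length $\sqrt q\,(\log q)^{O(1)}$. For an exponential bound on the field size, the length must be $O(\log q)$.

The second concerns the number of MDS codes. Appuswamy et al. [4] showed that a random $[n,k]$ code is MDS with probability tending to $1$ if $\binom nk/q\to0$, and to $0$ if $\binom nk/q\to\infty$; see also [5]. We need this probability to be as small as $q^{-\Omega(kn)}$. Hypergraph containers give bounds of that strength in [6], [7], for fixed dimension and length at least $\sqrt q$.

### A. Main Contributions

We prove that a random $k\times n$ matrix is MDS with probability at most $q^{-\Omega(kn)}$ whenever $k$ and $n/k$ are large and $(n/k)^{40}\le q\le(n/8k)^{k-5}$. This range includes fields of size $2^{\Omega(n)}$.

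In a corresponding range of JPLT parameters, it follows that there are far fewer long MDS codes than short ones. Almost all of the short ones therefore have no extension, and every JPLT protocol must download almost one extra message on average.

We complement this converse with two perfectly private protocols. The first shows that the size of the loss and the exponent of the threshold are both tight when $L,D/L\to\infty$ and $K-D$ is a small constant fraction of $L$. The second attains the rate $L/(K-D+L)$ exactly whenever $q>4\cdot6^K$.

## II. Problem Setup

Random variables are set in bold. Fix integers $1\le L<D<K$, and let $r\triangleq D-L$. A $k\times n$ matrix with $k\le n$ is *MDS* if any $k$ of its columns are linearly independent. All codes are linear. An MDS code *extends to length $n$* if columns can be appended to its generator matrix to give an MDS matrix with $n$ columns.

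The server stores independent uniform messages $\mathbf X_1,\dots,\mathbf X_K\in\mathbb F_q^\ell$, each of entropy $\theta\triangleq\ell\log_2q$. The user has a uniform $D$-subset $\mathbf W$ of $[K]\triangleq\{1,\dots,K\}$ and a matrix $\mathbf V$ that is uniform on the set $\mathscr V$ of $L\times D$ MDS matrices over $\mathbb F_q$. The variables $\mathbf W,\mathbf V,\mathbf X$ are independent. As in [2], $q$ is the size of the coefficient field, which is called $p$ in [1].

The user computes a discrete query $\mathbf Q$ from $\mathbf W$, $\mathbf V$, and private randomness. The answer $\mathbf A$ is an arbitrary function of $\mathbf Q$ and $\mathbf X$. A *JPLT protocol* must satisfy two conditions:

- *Joint privacy:* $\mathbf Q$ is independent of $\mathbf W$.
- *Recoverability:* $H(\mathbf V\mathbf X_{\mathbf W}\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.

The *optimal download* $\Delta_q$ is the infimum of $H(\mathbf A)/\theta$ over all protocols and message lengths $\ell$. The capacity over $\mathbb F_q$ is $L/\Delta_q$. Let $q^*(K,D,L)$ be the least integer such that $\Delta_q=K-D+L$ for every prime power $q\ge q^*$.

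We write $P_q(n,k)$ for the fraction of $k\times n$ matrices that are MDS. A uniform square matrix is singular with probability at most $1/(q-1)$, so

$$P_q(n,k)\ge1-\binom nk\Big/(q-1).\tag{1}$$

## III. A Necessary Condition for JPLT Protocols

The following lemma refines the converse of [1]. It shows that a protocol can download only $K-D+L$ messages only by extending an MDS code.

**Lemma 1.** *Let $p$ be the fraction of $[D,r]$ MDS codes over $\mathbb F_q$ that extend to length $K$. Then $\Delta_q\ge K-D+L+1-p$.*

*Proof:* For a query $Q$ of positive probability, let $\mathcal C_Q$ be the space of all $u\in\mathbb F_q^K$ such that $\sum_iu_iX_i$ is determined by the answer to $Q$. Since $\mathbf X$ is independent of $(\mathbf Q,\mathbf W,\mathbf V)$,

$$H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge\theta\,\mathbb E[\dim\mathcal C_{\mathbf Q}].$$

If $(W,V)$ has positive probability given $Q$, then by recoverability $\mathcal C_Q$ contains the rows of $V$, padded with zeros outside $W$. By privacy, every $W$ has such a $V$.

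Suppose that a nonzero $h\in\mathcal C_Q^\perp$ has $r$ zero coordinates. Choose $W$ to contain these and a nonzero coordinate. Then $h_W$ is nonzero, has weight at most $L$, and satisfies $Vh_W=0$ for an MDS matrix $V$. This is impossible. So $\mathcal C_Q^\perp$ has minimum distance at least $K-r+1$, and the Singleton bound gives $\dim\mathcal C_Q\ge K-r=K-D+L$.

If equality holds, $\mathcal C_Q^\perp$ is a $[K,r]$ MDS code. Its restriction to the user's support has dimension $r$ and lies in $\ker\mathbf V$, so it equals $\ker\mathbf V$. Since $\ker\mathbf V$ is a uniform $[D,r]$ MDS code, equality has probability at most $p$. ∎

## IV. Main Results

Throughout, $\epsilon\triangleq10^{-6}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge C$ and $D\ge CL$, let $t$ be an integer with $1\le t\le\min\{K-D,\epsilon L\}$, and suppose that*

$$2\binom DL<q\le\left(\frac{D+t}{8(L+t)}\right)^{L+t-5}.\tag{2}$$

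*Then at most a fraction $q^{-\epsilon LD}$ of the $[D,r]$ MDS codes over $\mathbb F_q$ extend to length $D+t$, and*

$$\Delta_q\ge K-D+L+1-q^{-\epsilon LD}.$$

The range (2) can be empty when $t$ is small. Take $t=\lfloor\epsilon L\rfloor$ and $\sigma\triangleq D/L$. Once $L$ and $\sigma$ exceed absolute constants, we have $(\sigma/9)^{t-5}\ge100^L$. The upper end of (2) is at least $(\sigma/9)^{L+t-5}$, and $\binom DL\le(e\sigma)^L$. So the range then contains the interval

$$2(e\sigma)^L<q\le(11\sigma)^L.\tag{3}$$

**Theorem 2.** *(a) For every integer $0\le s<r$ and every prime power $q>\binom DL+1$,*

$$\Delta_q\le K-D+L+s+\frac r{q-1}\left[\binom DL+q^{-s}\binom Kr\right].$$

*(b) If $q>4\binom Kr\sum_{i<K-r}2^i\binom Ki$, then $\Delta_q=K-D+L$. In particular, this holds for $q>4\cdot6^K$.*

**Corollary 1.** *Fix $0<\rho<1$ and then a sufficiently small $\lambda>0$. As $K\to\infty$,*

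$$q^*(K,\lfloor\rho K\rfloor,\lfloor\lambda K\rfloor)=2^{\Theta(K)}.$$

*Proof:* For small $\lambda$ and large $K$, Theorem 1 applies with $t=\lfloor\epsilon L\rfloor$ to every prime power in (3). This interval contains a power of two, so $q^*>2^L$. Theorem 2(b) gives the upper bound. ∎

**Corollary 2.** *Fix $0<\tau\le\epsilon$ and $\alpha>1$. Let $L\to\infty$, $D/L\to\infty$, $K-D=\lfloor\tau L\rfloor$, and $q=\binom DL^{\alpha+o(1)}$. Then*

$$\Delta_q-(K-D+L)\longrightarrow\begin{cases}1,&\alpha<1+\tau,\\0,&\alpha>1+\tau.\end{cases}$$

*Proof:* Take $t=K-D$. We have $\log\binom DL\sim L\log\sigma$ and $\log r=o(L\log\sigma)$. The logarithms of $\binom Kr$ and of the upper end of (2) are both asymptotic to $(1+\tau)L\log\sigma$. In the first case, apply Theorem 1 and Theorem 2(a) with $s=1$, noting that $2\alpha>1+\tau$. In the second case, apply Theorem 2(a) with $s=0$. ∎

Theorem 1 is derived from the following counting result.

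**Theorem 3.** *There is an absolute constant $C_0$ such that, if $k\ge C_0$, $n\ge C_0k$, and $(n/k)^{40}\le q\le(n/8k)^{k-5}$, then*

$$P_q(n,k)\le q^{-ckn},\qquad c\triangleq10^{-5}.$$

By (1), $P_q(n,k)\ge1/2$ once $q\ge2(en/k)^k+1$. Thus the logarithm of the upper limit on $q$ is asymptotically optimal as $k,n/k\to\infty$.

**Corollary 3.** *As $q\to\infty$ through the prime powers, the least length $n$ of an MDS code over $\mathbb F_q$ that does not extend to length $n+1$ is $\Theta(\log q)$. Here the dimension is unrestricted.*

*Proof:* If an $[n,k]$ MDS code does not extend, the $\binom n{k-1}$ hyperplanes spanned by its columns cover $\mathbb F_q^k$. Hence $2^n\ge q$.

For the upper bound, fix a large integer $\sigma$. The intervals (3) for consecutive large values of $L$ overlap, so every large $q$ lies in one with $L\le\log_2q$. Take $D=\sigma L$, $t=\lfloor\epsilon L\rfloor$, and $K=D+t$. By Theorem 1, some $[D,r]$ MDS code does not extend to length $D+t=O(\log q)$. Extend it as far as possible. ∎

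**Remark 1.** Theorem 1 shows that [1, Theorem 1] needs a hypothesis on the field. It is consistent with [2], where the capacity is a supremum over $q$. In Corollary 1, GRS demands need only $q\ge K$, so GRS and uniform MDS demands are separated exponentially.

**Remark 2.** The constants are not optimized, and the ratio $D/L$ needed for (3) is very large. Theorem 1 does not cover $L$ close to $D$ or fields with $q\le2\binom DL$. In particular, we do not claim that every field smaller than $q^*$ fails. The loss is additive, and Corollary 2 shows that one message is its true size in that regime.

## V. Proof of Converse

### A. Theorem 3 Implies Theorem 1

Let $M(n,k)$ be the number of $[n,k]$ MDS codes. By duality, $M(n,k)=M(n,n-k)$. Since $q^{k^2}/4\le|\mathrm{GL}_k(\mathbb F_q)|\le q^{k^2}$,

$$q^{k(n-k)}P_q(n,k)\le M(n,k)\le4q^{k(n-k)}P_q(n,k).$$

By (1) and (2), $P_q(D,L)\ge1/2$. For large $C$, Theorem 3 applies with $n=D+t$ and $k=L+t$, because $D/2L\le n/k\le D/L$ and $q\ge(D/L)^L$.

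Distinct codes have distinct extensions. So the fraction of $[D,r]$ MDS codes that extend to length $D+t$ is at most

$$\frac{M(D+t,r)}{M(D,r)}=\frac{M(D+t,L+t)}{M(D,L)}\le8q^{tr-cLD}\le8q^{-9\epsilon LD}\le q^{-\epsilon LD}.$$

A code that extends to length $K$ also extends to length $D+t$. Lemma 1 completes the proof. ∎

The rest of this section proves Theorem 3. The idea is as follows. If MDS matrices were too numerous, we could reveal some columns of a random one so that the next three are nearly independent and have nearly full entropy. But three independent columns of this kind almost always form a singular submatrix with some $k-3$ of the revealed columns.

Put $\kappa\triangleq n/k$. We assume that $\kappa^{40}\le q\le(\kappa/8)^{k-5}$ and that $k$ and $\kappa$ exceed sufficiently large absolute constants. Let $m$ be an integer with $n/2\le m\le n$, and put

$$N\triangleq\tfrac12(\kappa/4)^{k-3}.$$

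### B. Generic Matrices

A *functional* is a linear map $\mathbb F_q^k\to\mathbb F_q$. Let $S$ be a $k\times m$ MDS matrix. A nonzero functional vanishes on fewer than $k$ columns of $S$. For a $(k-3)$-subset $T\subseteq[m]$, let $B_T$ be the three-dimensional space of functionals that vanish on the columns indexed by $T$.

Call $S$ *generic* if, for every space $\Xi$ of functionals with $\dim\Xi\le k/20$, there is a family $\mathcal T$ of at least $N$ such subsets for which

1. $B_T\cap\Xi=\{0\}$ for all $T\in\mathcal T$; and
2. the sum $B_T+B_{T'}+\Xi$ is direct for all $T,T'\in\mathcal T$ with $|T\cup T'|\ge k$.

Later, $\Xi$ will contain the directions in which the new columns are biased. These directions depend on $S$, which is why the definition covers every $\Xi$.

**Lemma 2.** *At most $q^{km-km/400}$ MDS matrices of size $k\times m$ are not generic.*

*Proof:* Let $S$, with columns $x_1,\dots,x_m$, fail the definition for some $\Xi$. We find many independent linear equations for $S$ that have a short description.

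The construction has $u\triangleq\lceil m/100\rceil$ rounds. For each $i\in[m]$ it maintains a space $Z_i$ of functionals, initially $\Xi$. In each round, at most $2k$ of these spaces grow, each by one dimension. Call $i$ *active* if $\dim Z_i\le k/10$. The space of an inactive index has grown by more than $k/20$. So at all times at most $40u\le m/2$ indices are inactive.

Call a $(k-3)$-set $T$ of active indices *admissible* if no nonzero functional in any active $Z_i$ vanishes on $k/2$ or more of the columns in $T$.

*There are always at least $N$ admissible sets.* Consider an active $Z_i$ of dimension $z\ge1$. Evaluation at each column is a linear form on $Z_i$, and these forms span the dual of $Z_i$. The forms at the zeros of a nonzero member of $Z_i$ span a proper subspace. This subspace lies in a hyperplane spanned by $z-1$ of the forms. Each such hyperplane contains the forms of fewer than $k$ columns, since those columns are zeros of one nonzero functional.

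Hence the zero set of every nonzero member of $Z_i$ lies in one of at most $\binom m{z-1}$ sets of size less than $k$. At most $2^k\binom m{\lfloor k/2\rfloor}$ sets $T$ meet a given one of these in $k/2$ or more indices. The number of sets excluded by all active indices together is therefore at most

$$m\binom m{\lfloor k/10\rfloor}2^k\binom m{\lfloor k/2\rfloor}\le n\,2^k(10e\kappa)^{k/10}(2e\kappa)^{k/2}\le n\,7^k\kappa^{0.6k}\le N.$$

There are at least $n/4$ active indices, and they have at least $(\kappa/4)^{k-3}=2N$ subsets of size $k-3$. This proves the claim.

*One round.* An admissible $T$ satisfies $B_T\cap Z_i=\{0\}$ for every active $i$. In particular, the family of admissible sets has property 1. By the choice of $\Xi$, it must violate property 2. So there are admissible $T,T'$ with $|T\cup T'|\ge k$, and functionals $b\in B_T$, $b'\in B_{T'}$, $\xi\in\Xi$, not all zero, such that

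$$b'=b+\xi.$$

If $\xi=0$, then $b=b'$ is nonzero and vanishes on at least $k$ columns, which is impossible. So $\xi\ne0$. Since $\xi$ vanishes on $T\cap T'$, admissibility gives $|T\cap T'|<k/2$, and hence $|T\cup T'|>1.5k-6$. Also $b\ne0$, by property 1 for $T'$. Thus $b\notin Z_i$ for every active $i$.

Record $(T,T',b,\xi)$. This record specifies the equations

$$b(x_i)=0\quad(i\in T),\qquad(b+\xi)(x_i)=0\quad(i\in T'\setminus T).$$

For each $i\in T\cup T'$, replace $Z_i$ by $Z_i+\langle b\rangle$. The functional imposed on $x_i$ lies outside the old $Z_i$, which contains all functionals previously imposed on $x_i$. So all the equations obtained so far are linearly independent.

*Counting.* There are at most $q^{k^2/20}$ choices of $\Xi$. In each round, there are at most $(e\kappa)^{2k}\le q^{k/10}$ choices of $(T,T')$, at most $q^k$ choices of $b$, and at most $q^{k/20}$ choices of $\xi$. Every full record that arises imposes at least $u(1.5k-6)$ independent equations. The fraction of all $k\times m$ matrices that satisfy some such record is therefore at most

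$$q^{k^2/20+1.15ku-u(1.5k-6)}\le q^{k^2/20-0.003km}\le q^{-km/400}.\qquad∎$$

### C. Three Independent Columns

Call a random vector $\mathbf x\in\mathbb F_q^k$ *spread* if there is a space $\Xi$ of functionals, with $\dim\Xi\le k/60$, that has the following property. Whenever $b_1,\dots,b_j$ are linearly independent modulo $\Xi$, the vector $(b_1(\mathbf x),\dots,b_j(\mathbf x))$ takes each value with probability at most $q^{-29j/30}$.

The next lemma is the density-restoring partition of Göös, Pitassi, and Watson [9], with affine subspaces in place of subcubes. Put $d\triangleq k/2000$. Given a distribution $\mu$ on $\mathbb F_q^k$, call a point $x$ *light* if $\mu(x)\le q^{d-k}$.

**Lemma 3.** *For every $\mu$, there are disjoint sets $U_1,U_2,\dots$ such that $\mu$ conditioned on each $U_i$ is spread, and the light points outside these sets have total mass at most $1/100$.*

*Proof:* Let $U$ be the set of light points not yet used. Stop if $\mu(U)\le1/100$. Otherwise, let $\nu$ be $\mu$ conditioned on $U$. Choose an affine subspace $F$ of largest codimension $v$ subject to $\nu(F)\ge q^{-29v/30}$; the whole space meets this condition. Let the next set be $U\cap F$, and let $\Xi$ be the $v$-dimensional space of functionals that are constant on $F$.

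Lightness gives $\nu(F)\le100q^{d-v}\le q^{d+1-v}$, so $v\le30(d+1)\le k/60$. Prescribing the values of $j\ge1$ functionals that are independent modulo $\Xi$ gives an affine subspace $F'\subset F$ of codimension $v+j$. By maximality,

$$\nu(F')<q^{-29(v+j)/30}\le q^{-29j/30}\nu(F),$$

as required. Each step removes at least one point, so the procedure ends. ∎

**Lemma 4.** *If $S$ is generic and $\mathbf x,\mathbf y,\mathbf z$ are independent and spread, then $[S,\mathbf x,\mathbf y,\mathbf z]$ is MDS with probability at most $q^{-1/\kappa}/4$.*

*Proof:* Let $\Xi$ be the sum of the three spaces associated with $\mathbf x,\mathbf y,\mathbf z$. Then $\dim\Xi\le k/20$, so genericity provides a family $\mathcal T$. For each $T\in\mathcal T$, a basis of $B_T$ defines a map $\pi_T:\mathbb F_q^k\to\mathbb F_q^3$ whose kernel is spanned by the columns in $T$.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and define

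$$\mathbf Y_T\triangleq\sum_{a\ne0}\chi\big(a\det(\pi_T\mathbf x,\pi_T\mathbf y,\pi_T\mathbf z)\big).$$

This equals $q-1$ if the determinant vanishes, and $-1$ otherwise. If the enlarged matrix is MDS, then $\mathbf Y_T=-1$ for all $T$.

Let $j\in\{1,2\}$ and $T_1,\dots,T_j\in\mathcal T$, with $|T_1\cup T_2|\ge k$ if $j=2$. We claim that

$$\big|\mathbb E[\mathbf Y_{T_1}\cdots\mathbf Y_{T_j}]\big|\le2q^{-j/4}.\tag{4}$$

Put $\bar{\mathbf x}\triangleq(\pi_{T_i}\mathbf x)_{i\le j}\in\mathbb F_q^{3j}$, and define $\bar{\mathbf y},\bar{\mathbf z}$ in the same way. By properties 1 and 2, each of these vectors has point probabilities at most $\Gamma q^{-3j}$, where $\Gamma\triangleq q^{j/10}$. Fix nonzero $a_1,\dots,a_j$. The corresponding term in the expansion of the product is $\chi(\bar{\mathbf w}\cdot\bar{\mathbf z})$, where

$$\bar{\mathbf w}\triangleq\big(a_i\,\pi_{T_i}\mathbf x\times\pi_{T_i}\mathbf y\big)_{i\le j}$$

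and $\times$ is the cross product in $\mathbb F_q^3$.

Write $\mathrm{cp}(\cdot)$ for the sum of the squared point probabilities. The cross product of two independent uniform vectors is zero with probability at most $2q^{-2}$. By $\mathrm{SL}_3$ symmetry, its nonzero values are equally likely. So its $\mathrm{cp}$ is at most $4q^{-4}+1/(q^3-1)\le2q^{-3}$. The law of $(\bar{\mathbf x},\bar{\mathbf y})$ is at most $\Gamma^2$ times the uniform law. Hence

$$\mathrm{cp}(\bar{\mathbf w})\le\Gamma^4(2q^{-3})^j,\qquad\mathrm{cp}(\bar{\mathbf z})\le\Gamma q^{-3j}.$$

Cauchy–Schwarz and Parseval's identity give the usual inner-product estimate (see [10]):

$$\big|\mathbb E\,\chi(\bar{\mathbf w}\cdot\bar{\mathbf z})\big|\le\sqrt{q^{3j}\,\mathrm{cp}(\bar{\mathbf w})\,\mathrm{cp}(\bar{\mathbf z})}\le2\Gamma^{5/2}q^{-3j/2}=2q^{-5j/4}.$$

Summing over fewer than $q^j$ choices of $a_1,\dots,a_j$ proves (4).

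The identity $\mathbf Y_T^2=(q-2)\mathbf Y_T+q-1$ and (4) give $\mathbb E\mathbf Y_T^2\le2q$. So $|\mathbb E\mathbf Y_T\mathbf Y_{T'}|\le2q$ for every pair. If $|T\cup T'|<k$, then $|T'\setminus T|\le2$, and each $T$ has at most $k^2n^2$ such partners $T'$. All other pairs satisfy (4). By Markov's inequality, the probability in the lemma is at most

$$\frac{\mathbb E\big(\sum_T\mathbf Y_T\big)^2}{|\mathcal T|^2}\le\frac{2qk^2n^2}N+2q^{-1/2}\le2^{11-k}k^4+2q^{-1/2}.$$

The last step uses $q\le(\kappa/8)^{k-5}$. Since $q^{1/\kappa}\le(\kappa^{1/\kappa})^k\le1.5^k$ and $q\ge\kappa^{40}$, each term on the right is at most $q^{-1/\kappa}/8$. ∎

### D. Proof of Theorem 3

In this subsection, logarithms and entropies are to base $q$. For distributions $\mathsf P,\mathsf P'$ and an event $\mathcal E$, the data-processing inequality for relative entropy gives

$$\mathsf P(\mathcal E)\log\frac1{\mathsf P'(\mathcal E)}\le\mathrm{KL}(\mathsf P\,\|\,\mathsf P')+\log2.\tag{5}$$

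Suppose that $P_q(n,k)>q^{-ckn}$. Let $\mathbf x_1,\dots,\mathbf x_n$ be the columns of a uniform $k\times n$ MDS matrix, and put

$$\delta_i\triangleq k-H(\mathbf x_{i+1}\mid\mathbf x_1,\dots,\mathbf x_i),\qquad0\le i<n.$$

These numbers are nonnegative, and their sum is less than $ckn$. They are nondecreasing because the columns are exchangeable. Hence $\delta_i\le4ck$ for $i\le3n/4$.

We now condition on some columns to reduce the correlation among the others, as in [8]. The interval $[n/2,3n/4]$ contains at least $n/10$ consecutive steps of length two. So there is an $m$ with $n/2\le m\le3n/4-2$ such that

$$\delta_{m+2}-\delta_m\le40c/\kappa.$$

Let $\mathbf S$ consist of the first $m$ columns, and let $\mathbf x,\mathbf y,\mathbf z$ be the next three. Given $\mathbf S=S$, these three have a common marginal law $\mu_S$. Let $\mathsf P$ be the law of $(\mathbf S,\mathbf x,\mathbf y,\mathbf z)$. Let $\mathsf P'$ be obtained by keeping the law of $\mathbf S$ and drawing the three columns independently from $\mu_{\mathbf S}$. Then

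$$\mathrm{KL}(\mathsf P\,\|\,\mathsf P')=\delta_{m+1}+\delta_{m+2}-2\delta_m\le80c/\kappa.\tag{6}$$

Apply Lemma 3 to each $\mu_S$. Let $\mathcal E$ be the event that

- $\mathbf S$ is generic;
- each of $\mathbf x,\mathbf y,\mathbf z$ lies in one of the sets $U_i$ for $\mu_{\mathbf S}$; and
- $[\mathbf S,\mathbf x,\mathbf y,\mathbf z]$ is MDS.

Under $\mathsf P'$, condition on $\mathbf S$ and on the sets containing the three columns. The columns are then independent and spread, so Lemma 4 gives $\mathsf P'(\mathcal E)\le q^{-1/\kappa}/4$.

Under $\mathsf P$, the third requirement always holds. The relative entropy of $\mathbf S$ with respect to a uniform matrix is $\sum_{i<m}\delta_i\le4ckm$. By Lemma 2 and (5),

$$\mathsf P(\mathbf S\text{ is not generic})\le\frac{4ckm+1}{km/400}\le0.02.$$

For each $S$, fewer than $q^{k-d}$ points are not light for $\mu_S$. The relative entropy of $(\mathbf S,\mathbf x)$ with respect to $\mathbf S$ paired with an independent uniform vector is $\delta_m\le4ck$. By (5),

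$$\mathsf P(\mathbf x\text{ is not light})\le\frac{4ck+1}d\le0.09.$$

So each of the three columns misses all the sets $U_i$ with probability at most $0.1$. It follows that $\mathsf P(\mathcal E)\ge1-0.02-0.3>1/2$.

Substituting both estimates and (6) into (5) gives

$$\frac1{2\kappa}+\log2\le\frac{80c}\kappa+\log2.$$

This is false for $c=10^{-5}$. ∎

## VI. Achievability Schemes

Both protocols follow [1] in asking for the combinations given by a code that contains the user's rows. Privacy depends on the distribution from which this code is drawn, and the two protocols choose it differently. We write $\mathrm H_S$ for the columns of a matrix $\mathrm H$ indexed by $S\subseteq[K]$.

### A. The Rejection Protocol

Fix $0\le s<r$, and put $\eta\triangleq\binom DL/(q-1)<1$ and $n_0\triangleq(1-\eta)q^{L(L+s)}$. Call an $(r-s)\times K$ matrix $\mathrm H$ *good* if any $r$ of its columns have rank $r-s$. Let $n_W(\mathrm H)$ be the number of $V\in\mathscr V$ with $\mathrm H_WV^{\mathsf T}=0$.

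If $\mathrm H$ is good, then $\ker\mathrm H_W$ has dimension $L+s$. It projects onto any $L$ coordinates, because the other $r$ columns have full rank. So $L$ independent uniform rows from this kernel form an MDS matrix with probability at least $1-\eta$. Hence $n_W(\mathrm H)\ge n_0$.

**Step 1:** The user draws $\mathrm H$ uniformly subject to $\mathrm H_WV^{\mathsf T}=0$. If $\mathrm H$ is good, the user sends it with probability $n_0/n_W(\mathrm H)$. In all other cases, the user sends a special symbol $\bot$.

**Step 2:** On receiving $\mathrm H$, the server returns $\mathrm GX$, where $\mathrm G$ is the reduced echelon generator matrix of $\ker\mathrm H$. On receiving $\bot$, it returns all messages.

**Step 3:** If $\mathrm H$ was sent, the rows of $V$, padded with zeros, lie in $\ker\mathrm H$. The user writes them as combinations of the rows of $\mathrm G$ and applies these combinations to the answer. Otherwise, the user computes the demand directly.

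**Lemma 5.** *The Rejection protocol is a JPLT protocol, and it gives the bound in Theorem 2(a).*

*Proof:* For each $(W,V)$, Step 1 draws from $q^{(r-s)(K-L)}$ matrices. So for every good $\mathrm H$,

$$\Pr(\mathbf Q=\mathrm H\mid\mathbf W=W)=\frac{n_0}{|\mathscr V|\,q^{(r-s)(K-L)}}.$$

This does not depend on $W$, and hence neither does the probability of $\bot$. This proves privacy.

A uniform $(r-s)\times r$ matrix is rank deficient with probability at most $q^{-s}/(q-1)$. So the fraction $\gamma$ of good matrices satisfies $1-\gamma\le q^{-s}\binom Kr/(q-1)$. Summing the display over good matrices and using $|\mathscr V|\le q^{LD}$ gives $\Pr(\mathbf Q\ne\bot)\ge\gamma(1-\eta)$.

The answer has $K-r+s$ message symbols unless $\mathbf Q=\bot$, when it has $K$. Allowing one bit to distinguish these cases,

$$H(\mathbf A)\le1+\theta\big(K-r+s+r(\eta+1-\gamma)\big).$$

Divide by $\theta$ and let $\ell\to\infty$. ∎

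### B. The Balanced Extension Protocol

A uniformly random MDS extension need not be perfectly private, because different codes may have different numbers of extensions. We correct the uniform distribution by small local changes. A similar idea is used for fractional clique decompositions in [11].

**Lemma 6.** *Under the hypothesis of Theorem 2(b), there is a distribution on $r\times K$ MDS matrices under which every submatrix of $D$ columns is a uniform $r\times D$ MDS matrix.*

*Proof:* Let $\Omega$ be the set of $r\times K$ MDS matrices with the uniform measure. Let $E_S$ denote conditional expectation given $\mathrm H_S$, and let $\|\cdot\|$ be the maximum norm. Put

$$\zeta\triangleq\frac{\binom Kr}{q-1},\qquad c_j\triangleq(-1)^{D-j}\binom{K-j-1}{D-j},\qquad\beta\triangleq\sum_{j=r+1}^D\binom Kj|c_j|.$$

Since $|c_j|\le2^{K-j-1}$, the hypothesis gives $\zeta\beta\le1/8$.

The number $c_{D-i}$ is the coefficient of $z^i$ in $(1+z)^{-(K-D)}$. Multiplying this series by $(1+z)^{K-D}$ shows that, for $|W|=D$ and $J\subseteq W$,

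$$\sum_{|S|\le D,\ S\cap W=J}c_{|S|}=\begin{cases}1,&J=W,\\0,&J\ne W.\end{cases}\tag{7}$$

Fix some columns so that any $r$ or fewer of them are independent, and draw the others uniformly. By the union bound, the result is MDS with probability at least $1-\zeta$. Consequently, if a function $f$ depends only on $\mathrm H_S$, then

$$\|E_Wf-E_{S\cap W}f\|\le4\zeta\|f\|.\tag{8}$$

Indeed, extend $f$ by zero to all values of $\mathrm H_S$. Both conditional expectations are within $2\zeta\|f\|$ of its average over uniform columns in $S\setminus W$.

Let $\mathcal F$ be the space of families $g=(g_S)_{|S|\le D}$ of real functions on $\Omega$ such that

- $g_S$ depends only on $\mathrm H_S$ and is invariant under invertible row operations; and
- $g_\emptyset=0$, and $E_Jg_S=g_J$ whenever $J\subseteq S$.

Put $\|g\|\triangleq\max_S\|g_S\|$. If $|S|\le r$, row operations act transitively on the values of $\mathrm H_S$. So $g_S$ is constant, and hence zero. Define

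$$Rg\triangleq\sum_{|S|\le D}c_{|S|}g_S,\qquad\Phi g\triangleq(E_SRg)_{|S|\le D}.$$

Then $\|Rg\|\le\beta\|g\|$, and $\Phi$ maps $\mathcal F$ to itself. By (7) and (8), $\|E_WRg-g_W\|\le4\zeta\beta\|g\|$ for every $D$-set $W$. Applying $E_S$ for $S\subseteq W$ gives $\|\Phi g-g\|\le\|g\|/2$. Thus $\Phi$ is invertible, and $\|\Phi^{-1}\|\le2$.

Let $u_W$ be the density of the uniform law on $r\times D$ MDS matrices with respect to the law of $\mathrm H_W$. Every such matrix has extension probability between $1-\zeta$ and $1$, so $\|u_W-1\|\le2\zeta$. For $S\subseteq W$, put $g^*_S\triangleq E_Su_W-1$. Here $E_Su_W$ is the density of $|S|$ columns of a uniform $r\times D$ MDS matrix. By column symmetry, it does not depend on the choice of $W\supseteq S$. Hence $g^*\in\mathcal F$ and $\|g^*\|\le2\zeta$.

Finally, let $f\triangleq1+R\Phi^{-1}g^*$. Then $\|f-1\|\le4\zeta\beta\le1/2$, and $E_Wf=u_W$ for every $W$. So $f$ is the density of the required distribution. ∎

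The protocol changes only the first step of the previous one.

**Step 1:** The user chooses a uniformly random $r\times D$ parity-check matrix $\Lambda$ of the code generated by $V$. The user then draws $\mathrm H$ from the distribution of Lemma 6, conditioned on $\mathrm H_W=\Lambda$, and sends it.

*Proof of Theorem 2(b):* The matrix $\Lambda$ is a uniform $r\times D$ MDS matrix, independent of $\mathbf W$. So, for every $W$, the query has exactly the distribution of Lemma 6. This proves privacy. Steps 2 and 3 recover the demand from $K-r=K-D+L$ message symbols. Lemma 1 gives the matching lower bound. ∎

**Example 1.** Let $K=10$, $D=6$, and $L=3$, so that $K-D+L=7$. For $q=2^{16}$, the Rejection protocol with $s=0$ gives $\Delta_q\le7+3(20+120)/65535<7.01$. The Balanced Extension protocol gives $\Delta_q=7$ for $q>4\cdot120\cdot26025$, and in particular for all $q\ge2^{24}$.
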